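# When Can the Pooled Estimator Be Uniformly Improved in Nonparametric Regression with Repeated Measures?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare estimators of a regression function with the pooled local linear estimator in the random intercept model with fixed cluster size $J\ge2$. The errors need only two moments, and mean squared errors are conditional on the covariates in the smoothing window.

Suppose the covariate density of a cluster is a product of unknown univariate factors and a known factor bounded away from zero and infinity. Suppose also that we know an upper bound on the variance of the random intercept $\alpha$ and a positive lower bound on $E|\alpha|$. We construct an estimator which, at every sample size and every regression function, has exactly the bias of the pooled estimator and no larger variance. For Lipschitz regression on a compact interval, its asymptotic variance is at most that of Wang's marginal kernel estimator, and is strictly less when $J\ge3$ unless both error components are normal. This variance is asymptotically minimax among estimators which are never worse than the pooled one.

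We also characterize when uniform improvement is possible. Let the individual errors have a density, let the law of $\alpha$ range over any family with bounded variances, and let the design have, in addition, a product interaction whose coefficient ranges over any set. The pooled estimator is then inadmissible at some sample size if and only if that set is finite and $E|\alpha|$ is bounded away from zero.

*Key words and phrases:* Admissibility, clustered data, control variates, local linear regression, variance components.

## 1. Introduction

Our subject is the variance component model

$$Y_{ij}=\alpha_i+m(X_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J, \tag{1}$$

with $J\ge2$ fixed. The $\alpha_i$, the $\varepsilon_{ij}$ and the vectors $\mathbf X_i=(X_{i1},\dots,X_{iJ})^t$ form three independent random samples. The two error components have mean zero and finite positive variances $\sigma_\alpha^2$ and $\sigma_\varepsilon^2$. Put $\eta_{ij}=\alpha_i+\varepsilon_{ij}$ and $\sigma_d^2=\sigma_\alpha^2+\sigma_\varepsilon^2$. If $\Sigma$ is the covariance matrix of the errors in a cluster, write $v_d$ and $\tilde v_d$ for the diagonal elements of $\Sigma^{-1}$ and $\Sigma^{-1/2}$. We wish to estimate $m(x_0)$.

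Ruckstuhl, Welsh and Carroll (2000) showed that the pooled local linear estimator, which disregards the clustering, has asymptotic variance proportional to $\sigma_d^2$. Their two-step estimator, on the scale of the original data, lowers this constant to $\tilde v_d^{-2}$ but changes the bias (their Theorem 4). They asked whether the asymptotic mean squared error of the pooled estimator can be lowered uniformly.

Much has been learned since. Lin and Carroll (2000) showed that ordinary kernel estimating equations do best under working independence. Wang (2003) obtained the constant $v_d^{-1}<\tilde v_d^{-2}$ with an estimator which Lin, Wang, Welsh and Carroll (2004) linked to smoothing splines. Linton, Mammen, Lin and Carroll (2004) and Martins-Filho and Yao (2009) developed the two-step method. Chen, Fan and Jin (2008), on the other hand, found working independence to be linear minimax when the covariates have a continuous joint density.

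These improvements are limits taken with $m$ fixed, and they are not uniform in $m$. A linear estimator which puts weight outside the smoothing window has unbounded mean squared error as $m$ varies there, while that of the pooled estimator does not change.

In Section 2 we construct an estimator which improves on the pooled estimator uniformly in $m$, with no asymptotic approximation. It requires the dependence between the covariates, but not their marginal factors, to be known, together with two bounds on the random intercept. In Section 3 we show that, for Lipschitz $m$ on $[0,1]$, its asymptotic variance constant is

$$\sigma_*^2=E\{\operatorname{var}(\eta_{11}\mid\eta_{12},\dots,\eta_{1J})\}\le v_d^{-1}. \tag{2}$$

The limiting distribution is the same even if the dependence is misspecified. We also prove a matching lower bound for uniform improvements. Section 4 gives a necessary and sufficient condition for a uniform improvement to exist, within the families described in the abstract. Proofs are in the Appendix.

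Several ideas come from elsewhere. The gain arises from averaging over ancillary covariates, as in the paradox of Brown (1990), and one of our corrections is a relative of the shrinkage term of James and Stein (1961). Knowledge of a covariate law is used to make exchangeable copies, as in Candès, Fan, Janson and Lv (2018). Su and Ullah (2006) subtracted an estimated nonlinear prediction of the error to obtain asymptotic gains in time series. Linton and Xiao (2007) exploited non-normal independent errors through an estimated likelihood.

Each theorem uses some of the conditions below.

**C-1** $K$ is a bounded symmetric density with unit variance, vanishing outside $[-c_K,c_K]$. The bandwidth $h$ is nonrandom, the window is $W=[x_0-c_Kh,x_0+c_Kh]$, and $\gamma(0)=\int K^2$.

**C-2** The density of $\mathbf X_i$ is proportional to $\rho(x_1,\dots,x_J)\prod_jg_j(x_j)$, where the $g_j$ are densities and $0<\rho_0\le\rho\le1$.

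**C-3** $E|\alpha_i|\ge a>0$ and $\sigma_\alpha\le B$.

**C-4** The design and error laws are fixed, $h\to0$ and $nh\to\infty$. The covariates lie in $[0,1]$, $0<x_0<1$, and $m$ is Lipschitz. The marginal densities $f_j$ are continuous at $x_0$, and $f_\cdot=\sum_jf_j(x_0)>0$.

Independent covariates with unknown densities correspond to $\rho\equiv1$. Any joint density on $[0,1]^J$ which is bounded away from zero and infinity also satisfies C-2.

Write the pooled local linear estimator as $T=\sum_{ij}w_{ij}Y_{ij}$, with all weights zero if the fit is undefined. Let $\mathcal L$ be the $\sigma$-field recording which $X_{ij}$ lie in $W$, and their values. The weights are $\mathcal L$-measurable and vanish outside $W$. Since unconditional moments of $T$ need not exist (Seifert and Gasser (1996)), we use

$$\operatorname{mse}(\delta\mid\mathcal L)=E[\{\delta-m(x_0)\}^2\mid\mathcal L].$$

For $T$ this is the usual mean squared error given all the covariates.

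A possibly randomized estimator $\delta$ is *no worse than* $T$, for given design and error laws, if $\operatorname{mse}(\delta\mid\mathcal L)\le\operatorname{mse}(T\mid\mathcal L)$ almost surely for every smooth $m$. Throughout, smooth means infinitely differentiable.

## 2. Control Variate Estimation

We shall subtract from each response in the window a prediction of its random intercept. The prediction must have mean exactly zero, and it must do no harm however badly $m$ is estimated outside the window. Rescale the responses so that $B=1$, and hence $a\le1$.

### 2.1. Donor clusters

Call a cluster *remote* if none of its covariates lies in $W$, and *single* if exactly one does. Let there be $N_0$ remote and $N_1$ single clusters. Denote the set of single clusters by $\mathcal S$. For $i\in\mathcal S$, let $w_i$ be the weight of its observation in $W$.

From each of the first $\lfloor N_0/2\rfloor$ remote clusters choose one observation at random. Let $\tilde m$ be the average of these responses on each of $\lceil n^{1/2}\rceil$ equal subintervals of $[0,1]$. Set $\tilde m=0$ on empty subintervals and outside $[0,1]$. All residuals are taken from $\tilde m$.

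Give each single cluster its own block of $\lfloor N_0/(2N_1)\rfloor$ of the remaining remote clusters, allocated in order of their labels. Fix $i\in\mathcal S$, and suppose its covariate in $W$ is $X_{ij}=x$. Write the covariates of a cluster in its block as $(x',z)$, with $x'$ in position $j$. Using independent randomization, accept that cluster as a *donor* with probability

$$\rho_0\,\rho(x,z)/\rho(x',z)\in[\rho_0^2,1]. \tag{3}$$

Number the donors $1,\dots,k$, and give cluster $i$ the number $0$. Let $Z_l\in\mathbb R^{J-1}$ contain the residuals of cluster $l$ in the positions other than $j$, and let $R_l$ be its first coordinate.

### 2.2. The estimator

Set

$$t_0=6/a,\qquad \kappa=a^2/48,\qquad M=(32/\kappa)^3,\qquad \lambda=\kappa/(4M^{2/3}).$$

Fix a smooth odd function $\chi$ with $\chi(r)=r$ on $[-1,1]$, $|\chi|\le2$, $\chi'\ge-2/M$, and $\chi=0$ outside $[-M,M]$. Our first prediction is

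$$U=\frac{\lambda}{S}\,\chi\Big(\frac{R_0-R_1}{S}\Big),\qquad S=\max(t_0,|R_2-R_3|,|R_4-R_5|). \tag{4}$$

It always reduces the variance, though only slightly.

The second prediction is asymptotically optimal. Let $q=\max\{0,\lfloor(k-6)/3\rfloor\}$, and let $L$ be the largest nonnegative integer with

$$10L^6\le\kappa\lambda q^{1/2}. \tag{5}$$

List the functions $\cos(u^tz)$ and $\sin(u^tz)$, $u\in\mathbb Q^{J-1}$, as $\phi_1,\phi_2,\dots$, so that the frequency of $\phi_r$ has norm at most $r$. Put

$$\Psi_L=\Big\{\sum_{r\le L}c_r\phi_r:\ \sum_r|c_r|\le L\Big\}.$$

Arrange donors $7,\dots,2q+6$ in $q$ pairs. Within pair $l$, let $y_l$ be the difference of the two residuals in position $j$, and let $\nabla_l\psi$ be the corresponding difference of the values of $\psi(Z)$. If $q^{-1}\sum_ly_l^2\le L^2$, let $\hat\psi$ be a measurable maximizer over $\Psi_L$ of

$$\hat G(\psi)=q^{-1}\sum_{l=1}^q\{y_l\nabla_l\psi-\tfrac12(\nabla_l\psi)^2\}.$$

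Otherwise let $\hat\psi=0$. Define

$$V=\hat\psi(Z_0)-q^{-1}\sum_{l=2q+7}^{3q+6}\hat\psi(Z_l),\qquad \zeta=1\Big\{\max_{l\le3}|R_{2l-1}-R_{2l}|\le L\Big\}.$$

The control variate for cluster $i$ is

$$C_i=\begin{cases}0,&k<5,\\ U,&k\ge5,\ L<t_0,\\ L^{-1}U+(1-L^{-1})\zeta V,&L\ge t_0,\end{cases}$$

where $V$ and $\zeta$ are computed only in the last case. The estimator is

$$\hat m=T-\sum_{i\in\mathcal S}w_iC_i .$$

**Theorem 1.** *Let C-1 to C-3 hold, with $\rho$, $a$ and $B$ known. For every $n$, every $h$ and every measurable $m$, almost surely,*

$$E(\hat m\mid\mathcal L)=E(T\mid\mathcal L),\qquad \operatorname{var}(\hat m\mid\mathcal L)\le\operatorname{var}(T\mid\mathcal L).$$

*The inequality is strict whenever $N_0\ge10N_1$ and $w_i\ne0$ for some $i\in\mathcal S$.*

Under C-4 the last event has probability tending to one. Neither error component needs a density, and neither variance component needs to be known. Averaging $\hat m$ over the randomization and over the orderings of the clusters preserves the conclusions.

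The proof, in Appendix A.1, uses only that the weights are $\mathcal L$-measurable and vanish outside $W$. It therefore also covers pooled local polynomials of any degree, boundary points, and the components estimator of Ruckstuhl, Welsh and Carroll (2000).

## 3. Asymptotic Variance

### 3.1. The control variate estimator

**Theorem 2.** *Let C-1, C-2 and C-4 hold. Compute $\hat m$ with any fixed constants $0<a\le B$ and any fixed working function $\rho$ which is bounded as in C-2. Then*

$$(nh)^{1/2}\{\hat m-E(T\mid\mathcal L)\}\ \to\ N\{0,\gamma(0)\sigma_*^2/f_\cdot\}$$

*in distribution. If the working $\rho$ is correct, then also*

$$nh\operatorname{var}(\hat m\mid\mathcal L)\to\gamma(0)\sigma_*^2/f_\cdot$$

*in probability. Always $\sigma_*^2\le v_d^{-1}$. When $J\ge3$, equality holds if and only if both error components are normal.*

If $m$ has two continuous derivatives near $x_0$, the centring is the familiar

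$$E(T\mid\mathcal L)=m(x_0)+\tfrac12h^2m^{(2)}(x_0)+o_P(h^2).$$

Thus $\hat m$ has the asymptotic bias of the pooled estimator, and its asymptotic variance is smaller than that of the two-step estimator. This conclusion needs no knowledge of the design, since we may always use the working function $\rho\equiv1$.

For example, let $\alpha_i=\pm1$ and $|\varepsilon_{ij}|<1$. The sign of any error then reveals $\alpha_i$, so $\sigma_*^2=\sigma_\varepsilon^2$. Wang's constant is $\sigma_\varepsilon^2(J+\sigma_\varepsilon^2)/(J-1+\sigma_\varepsilon^2)$, which for $J=2$ can be nearly twice as large.

### 3.2. A lower bound

Retaining the bias of $T$ might seem an unnecessary restriction. In fact every uniform improvement must retain it, and this limits the attainable variance.

**Theorem 3.** *Let C-1 and C-2 hold. Fix $n$, $h$, the design and the error laws, and let $\delta$ be no worse than $T$.*

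*(a) For every smooth $m$, $E(\delta\mid\mathcal L)=E(T\mid\mathcal L)$ almost surely.*

*(b) Fix a smooth $m_0$. Suppose $Q$ is $\mathcal L$-measurable and $\operatorname{var}(\delta\mid\mathcal L)\le Q$ almost surely for every smooth $m$ which equals $m_0$ outside $W$. Then, almost surely,*

$$Q\ge\sigma_*^2\sum_{i\in\mathcal S}w_i^2 .$$

Under C-4 this bound is $\{1+o_P(1)\}\gamma(0)\sigma_*^2/(nhf_\cdot)$. The conditional variance of $\hat m$ does not depend on the values of $m$ in $W$. Hence, under the conditions of Theorems 1 and 2, $\hat m$ attains the bound asymptotically. The bound applies even to competitors which know the design and both error laws.

## 4. Admissibility of the Pooled Estimator

Theorem 1 uses information about the random intercept and about the dependence between the covariates. To find out how much is needed, consider designs on $[0,1]^J$ with density proportional to

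$$\rho(x)\exp\Big(\theta\sum_{j<j'}x_jx_{j'}\Big)\prod_jg_j(x_j),\qquad\theta\in\Theta. \tag{6}$$

Here $\rho$ is known and is as in C-2, the $g_j$ range over all smooth positive densities on $[0,1]$, and $\Theta$ is any nonempty set of real numbers.

**Theorem 4.** *Let C-1 hold with $W\subset(0,1)$, and let the $\varepsilon_{ij}$ have a fixed law with a density. Let the design range over (6). Let the law of $\alpha_i$ range over any nonempty family $\mathcal A$ of mean zero laws with uniformly bounded variances.*

*(a) Suppose $\Theta$ has $r<\infty$ elements and $\inf_{\mathcal A}E|\alpha|>0$. For each $n\ge2r+7$ there is an estimator which, throughout the family and for every measurable $m$, has the same conditional mean as $T$ and a conditional variance that is never larger and is smaller with positive probability.*

*(b) Suppose $\Theta$ is infinite or $\inf_{\mathcal A}E|\alpha|=0$. For every $n$, an estimator which is no worse than $T$ throughout the family equals $T$ almost surely.*

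Two consequences of (b) are worth stating. First, knowing both variance components is not enough, even with independent covariates, because $\inf E|\alpha|=0$ over the mean zero laws with a given variance. Second, one unknown association parameter in (6), confined to an arbitrarily short interval, makes the pooled estimator admissible even when both error laws are known. In particular, Theorem 1 cannot be extended to wholly unknown joint designs, although the limiting distribution in Theorem 2 does not depend on knowing $\rho$.

## 5. Discussion

The question of uniform improvement has different answers at a fixed regression function and over all regression functions. In the first case, under C-1, C-2 and C-4, the variance constant can be reduced to $\sigma_*^2$ with no change in asymptotic bias and no knowledge of the design or error laws. In the second case the same gain is compatible with never doing worse at any sample size, provided suitable prior information is available. Within the families of Theorem 4, we know exactly when an estimator can gain without ever doing worse.

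Our constants were chosen to keep the proofs short. They are far too conservative for data analysis, and $\hat m$ should be regarded as a proof of attainability. The lower bound is a worst case over $m$ within the window, and concerns only estimators which are no worse than $T$. We do not claim that $\sigma_*^2$ is an information bound for other estimators. Theorem 4 does not cover families of intercept laws with unbounded variances.

## Appendix

For a mean zero variable $H$ constructed for cluster $0$, define its *gain* as

$$\mathcal D(H)=2E(\alpha_0H)-E(H^2).$$

This is concave in $H$. The letter $c$ denotes a finite constant which may change from line to line.

### A.1. Proof of Theorem 1

The main step is the following inequality, which holds for arbitrary contamination of the intercepts.

**Lemma 1.** *Let $R_l=\alpha_l+D_l$, $l=0,\dots,5$, where the $\alpha_l$ and the $D_l$ are two independent random samples. Suppose $E\alpha=0$, $E\alpha^2\le1$ and $E|\alpha|\ge a$. Put*

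$$\pi(t)=P(|R_0-R_1|\le t),\qquad\Lambda=\int_{t_0}^\infty2t^{-3}\pi(t)^3\,dt>0 .$$

*Then $U$ in (4) satisfies $EU=0$ and $E(\alpha_0U)\ge\kappa\lambda\Lambda\ge E(U^2)$.*

**Proof.** The mean is zero because $\chi$ is odd. Put $\bar D=D_0-D_1$ and $\pi_D(t)=P(|\bar D|\le t)$, and take $t\ge t_0$.

Partition the line into half-open intervals of length $t/3$, with probabilities $p_s$ under the law of $D_0$. Then $\sum p_s^2\le\pi_D(t/3)$. If $|\bar D-x|\le t$, the difference between the indices of the intervals containing $D_0$ and $D_1$ takes one of at most eight values. By Cauchy–Schwarz, each value has probability at most $\sum p_s^2$.

Chebyshev's inequality gives $P(|\alpha|\le t/3)\ge3/4$, so $\pi(t)\ge(3/4)^2\pi_D(t/3)$. Together these facts give

$$\pi(t)\le\sup_xP(|\bar D-x|\le t)\le8\pi_D(t/3)\le16\pi(t). \tag{7}$$

Let $\beta(u)=E\{\alpha1(\alpha>u)\}\ge0$. For $F$ with bounded continuous derivative, Fubini's theorem gives $E\{\alpha F(\alpha)\}=\int F'\beta$. This is the zero bias identity of Goldstein and Reinert (1997). We have $\int\beta=E\alpha^2\le1$. Since $(x-s)_+\le x^2/(4s)$ and $t/3\ge2/a$,

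$$\int_{-t/3}^{t/3}\beta=E\{|\alpha|\min(|\alpha|,t/3)\}\ge\{E\min(|\alpha|,t/3)\}^2\ge(7a/8)^2 .$$

Apply the identity to $F(u)=t^{-1}E\chi\{(u+\bar D-\alpha_1)/t\}$. The properties of $\chi$ and (7) imply

$$t^2F'(u)\ge\tfrac34\pi_D(t/3)\,1(|u|\le t/3)-32M^{-1}\pi(Mt).$$

Writing $U_t=t^{-1}\chi\{(R_0-R_1)/t\}$ and using (7) again, we obtain

$$E(\alpha_0U_t)\ge t^{-2}\{3\kappa\pi(t)-32M^{-1}\pi(Mt)\},\qquad E(U_t^2)\le4t^{-2}\pi(Mt). \tag{8}$$

We now average over $t=S$, which is independent of clusters $0$ and $1$. Let $S_1,S_2,S_3$ be independent copies of $\max(t_0,|R_0-R_1|)$, with maximum $S_*$. Then $S$ has the law of $\max(S_1,S_2)$, and $ES_*^{-2}=\Lambda$. At most one of the three variables strictly exceeds both others, so by symmetry

$$E\{S^{-2}\pi(S)\}=E[S_*^{-2}1\{S_3\le\max(S_1,S_2)\}]\ge\tfrac23\Lambda .$$

Next, write $S^{-2}=\int_S^\infty2t^{-3}dt$. Monotonicity of $\pi$ and Hölder's inequality give

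$$E\{S^{-2}\pi(MS)\}\le\int_{t_0}^\infty2t^{-3}\pi(t)^2\pi(Mt)\,dt\le\Lambda^{2/3}(M^2\Lambda)^{1/3}=M^{2/3}\Lambda .$$

Substitution in (8) yields

$$E(\alpha_0U)\ge\lambda(2\kappa-32M^{-1/3})\Lambda=\kappa\lambda\Lambda,\qquad E(U^2)\le4\lambda^2M^{2/3}\Lambda=\kappa\lambda\Lambda.\qquad\square$$

**Reduction to one cluster.** Let $\mathcal G$ be generated by $\mathcal L$, $\tilde m$ and all acceptance indicators. Given $\mathcal G$, the groups consisting of a single cluster and its donors are independent of one another and of the other clusters which meet $W$. The errors in these groups and clusters keep their original laws.

By (3), the covariates of a donor have density proportional to

$$g_j(x')\,\rho(x,z)\prod_{j'\ne j}g_{j'}(z_{j'})$$

on $(W^c)^J$. Thus $x'$ is independent of $z$, and $z$ has the conditional law of the covariates of cluster $i$ outside $W$. The pairs $(\alpha_l,Z_l)$, $l=0,\dots,k$, are therefore independent and identically distributed given $\mathcal G$, and Lemma 1 applies conditionally.

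Also, $V$ has conditional mean zero and $\zeta$ is conditionally independent of $(\alpha_0,V)$. Hence $E(C_i\mid\mathcal G)=0$. The $C_i$ are bounded for fixed $n$, and $C_i$ does not involve $\varepsilon_{ij}$. This proves equality of the means, and shows that

$$\operatorname{var}(\hat m\mid\mathcal L)=\operatorname{var}(T\mid\mathcal L)-\sum_{i\in\mathcal S}w_i^2E\{\mathcal D(C_i)\mid\mathcal L\}, \tag{9}$$

where gains are computed given $\mathcal G$.

It remains to prove that $\mathcal D(C_i)>0$ when $k\ge5$. Lemma 1 gives $\mathcal D(U)\ge\kappa\lambda\Lambda$, so we may suppose that $L\ge t_0\ge6$. Expectations in the rest of this proof are conditional on $\mathcal G$.

**The possible loss from $V$.** Put

$$G(\psi)=2\operatorname{cov}\{\alpha_0,\psi(Z_0)\}-\operatorname{var}\psi(Z_0).$$

Write $y_l=b_l+d_l$, where $b_l$ is the difference of the two intercepts in pair $l$. Since $x'$ is independent of $z$, the $d_l$ are independent of all the $(\alpha,Z)$. They need not have any moments.

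Let $\|d\|_q^2=q^{-1}\sum_ld_l^2$, with the same notation for $b$ and $y$, and define

$$\begin{aligned}
A_r&=q^{-1}\sum_l\{b_l\nabla_l\phi_r-E(b_l\nabla_l\phi_r)\},\\
A'_r&=q^{-1}\sum_ld_l\nabla_l\phi_r,\\
A''_{rs}&=(2q)^{-1}\sum_l\{\nabla_l\phi_r\nabla_l\phi_s-E(\nabla_l\phi_r\nabla_l\phi_s)\}.
\end{aligned}$$

With maxima over $r,s\le L$,

$$\mathcal E:=\sup_{\Psi_L}|\hat G-G|\le L\max|A_r|+L\max|A'_r|+L^2\max|A''_{rs}| .$$

The $\nabla_l\phi_r$ have mean zero and are bounded by 2. Therefore, with $0/0=0$,

$$EA_r^2\le8/q,\qquad E(A'_r/\|d\|_q)^2\le4/q,\qquad E(A''_{rs})^2\le4/q .$$

On the event $\|y\|_q\le L$ we have $\|d\|_q\le L+\|b\|_q$, and $E\|b\|_q^2\le2$. Bound each squared maximum by the sum of squares and apply Cauchy–Schwarz. This gives

$$E\{\mathcal E\,1(\|y\|_q\le L)\}\le q^{-1/2}\{\sqrt8L^{3/2}+2L^{3/2}(L+\sqrt2)+2L^3\}\le4L^3q^{-1/2}. \tag{10}$$

On the same event, $\hat G(\hat\psi)\ge\hat G(0)=0$, so $G(\hat\psi)\ge-\mathcal E$. Off that event, $G(\hat\psi)=0$. The centring term in $V$ adds a variance of at most $L^2/q$. Thus

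$$\mathcal D(V)\ge EG(\hat\psi)-L^2/q\ge-5L^3q^{-1/2}.$$

**Combining the predictions.** By independence, $\mathcal D(\zeta V)=\pi(L)^3\mathcal D(V)$. Since $L\ge t_0$, we also have $\pi(L)^3\le L^2\Lambda$. Concavity and (5) now give

$$\mathcal D(C_i)\ge\frac{\kappa\lambda\Lambda}{L}-\frac{5L^5\Lambda}{q^{1/2}}\ge\frac{\kappa\lambda\Lambda}{2L}>0 .$$

If $N_0\ge10N_1$, every block has at least five members, so $P(k\ge5\mid\mathcal L)>0$. Both assertions about the variance follow from (9). $\square$

### A.2. Proof of Theorem 2

**The weights.** Chebyshev's inequality, applied to sums over the independent clusters, gives the usual limits for the kernel moments which define $w_{ij}$. It follows that

$$nh\sum w_{ij}^2\to\gamma(0)/f_\cdot\ \text{ in probability},\qquad\max|w_{ij}|=O_P\{(nh)^{-1}\},\qquad\sum|w_{ij}|=O_P(1).$$

The $g_j$ are bounded near $x_0$ by C-2 and C-4. Hence only $O_P(nh^2)$ clusters have two or more covariates in $W$. They contribute $O_P(n^{-1})$ to $\sum w_{ij}^2$ and to $\operatorname{var}(T\mid\mathcal L)$. In probability, $N_0/n\to1$ and $N_1/(nh)$ tends to a positive constant, so the block size tends to infinity.

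We work on the event $N_0\ge n/2$ and condition on $\mathcal L$. The constants below do not depend on $\mathcal L$ or on $i$.

**The pilot estimator.** Put $\Delta=m-\tilde m$, and let $\nu$ be the law of a pilot covariate. The true and working functions $\rho$ are bounded above and below. Hence the law $P$ of any covariate of a donor, or of any covariate outside $W$ of a single cluster, satisfies $P\le c\nu$. We claim that

$$E\int\Delta^2dP\le cn^{-1/2},\qquad E\Big|\int\Delta\,dP\Big|\le cn^{-1/2}. \tag{11}$$

Let there be $n'$ pilot observations. Let subinterval $s$ have probability $\nu_s$, count $n_s$ and mean error $\bar\eta_s$. The empty subintervals have expected $\nu$-mass

$$\sum_s\nu_s(1-\nu_s)^{n'}\le\lceil n^{1/2}\rceil/n',$$

and $\Delta$ is bounded on them. On the others, $\Delta=-\bar\eta_s+O(n^{-1/2})$.

Given the pilot covariates, the $\bar\eta_s$ are independent and centred, with variances $\sigma_d^2/n_s$. Also $E\{n_s^{-1}1(n_s>0)\}\le2/(n'\nu_s)$. Writing $P_s$ for the $P$-mass of subinterval $s$ and summing over the nonempty subintervals, we obtain

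$$E\sum P_s\bar\eta_s^2\le cn^{-1/2},\qquad E\Big(\sum P_s\bar\eta_s\Big)^2\le c/n .$$

This proves (11).

**Convergence of the control variates.** Let $\eta_{-j}$ denote the errors of a cluster in the positions other than $j$. Put $\psi_*(\eta_{-j})=E(\alpha\mid\eta_{-j})$ and $\omega=E\psi_*^2$, so that $\sigma_*^2=\sigma_d^2-\omega$. Define

$$G_0(\psi)=2\operatorname{cov}\{\alpha,\psi(\eta_{-j})\}-\operatorname{var}\psi(\eta_{-j})=\omega-\operatorname{var}\{(\psi-\psi_*)(\eta_{-j})\}.$$

By uniqueness of Fourier transforms, the span of the $\phi_r$ is dense in $L^2$ of any probability measure. Hence $e_L=\omega-\max_{\Psi_L}G_0\to0$ as $L\to\infty$.

Condition also on $k$, and suppose $L\ge t_0$. Functions in $\Psi_L$ are bounded by $L$, their gradients by $L^2$, and their Hessians by $L^3$. By (5),

$$L^3\le q^{1/4}\le(n/N_1)^{1/4}. \tag{12}$$

Let $\hat G_0$ be $\hat G$ computed from the errors in place of the residuals. The calculation for $A_r$ and $A''_{rs}$ in (10), with $b_l$ replaced by the difference of the errors in position $j$, gives

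$$E\sup_{\Psi_L}|\hat G_0-G_0|\le cL^3q^{-1/2}\le cL^{-3}.$$

The gradient bound, (11) and (12) give

$$E\sup_{\Psi_L}|\hat G-\hat G_0|\le cL^3n^{-1/4}\le cN_1^{-1/4}.$$

By Markov's inequality, the events $\|y\|_q>L$ and $\zeta=0$ each have probability at most $cL^{-2}$. The definition of $\hat\psi$ therefore implies

$$E\{\omega-G_0(\hat\psi)\}\le e_L+c(L^{-2}+N_1^{-1/4}).$$

Replacing the residuals in $V$ by the errors, with $\hat\psi$ fixed, changes $V$ by at most $cL^4n^{-1/2}$ in mean square. Replacing the resulting centring average by its expectation changes it by at most $L^2/q$. Finally $|U|\le1$, and $\zeta$ is independent of the errors of cluster $i$. With $\psi_{*i}=\psi_*(\eta_{i,-j})$, we conclude that

$$E\{(C_i-\psi_{*i})^2\mid\mathcal L,k\}\le c(e_L+L^{-2}+N_1^{-1/4}).$$

The left side is also bounded when $L<t_0$. Given $\mathcal L$, the number $k$ is binomial with success probability bounded away from zero, and its number of trials tends to infinity. Thus

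$$\max_{i\in\mathcal S}E\{(C_i-\psi_{*i})^2\mid\mathcal L\}=o_P(1). \tag{13}$$

The variable $C_i$ depends on the errors of cluster $i$ only through $\eta_{i,-j}$. If the working $\rho$ is correct, it follows that

$$\mathcal D(C_i)=\omega-E\{(C_i-\psi_{*i})^2\mid\mathcal G\}.$$

The derivation of (9) did not use C-3. So (9) and (13) give the limit of the conditional variance.

**The limiting distribution.** For a general working $\rho$, put $\mu_i=E(C_i\mid\mathcal G)$. Write $C_i=F(Z_0)$, where the random function $F$ is conditionally independent of cluster $i$. By (12), its first and second derivatives are bounded by $c(n/N_1)^{1/4}$.

Now $Z_0=\eta_{i,-j}+\Delta_0$, where $\Delta_0$ contains the values of $\Delta$ at the covariates of cluster $i$ outside $W$. Define $\Delta'_0$ in the same way from a fresh draw of donor covariates. By symmetry, $F(\eta_{i,-j}+\Delta'_0)$ has conditional mean zero.

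Expand both values of $F$ about $\eta_{i,-j}$. Since $\Delta_0$ and $\Delta_0'$ are conditionally independent of $(F,\eta_{i,-j})$,

$$|\mu_i|\le c(n/N_1)^{1/4}\big\{|E(\Delta_0\mid\mathcal G)|+|E(\Delta'_0\mid\mathcal G)|+E(|\Delta_0|^2+|\Delta'_0|^2\mid\mathcal G)\big\}.$$

By (11),

$$\sum_{\mathcal S}w_i\mu_i=O_P(h^{-1/4}n^{-1/2})=o_P\{(nh)^{-1/2}\}.$$

Given $\mathcal G$, the variables $C_i-\mu_i-\psi_{*i}$ are independent and centred. So (13) gives

$$\hat m-E(T\mid\mathcal L)=\sum_{i\in\mathcal S}w_i(\eta_{ij}-\psi_{*i})+o_P\{(nh)^{-1/2}\},$$

where $j$ is the position in $W$ for cluster $i$. Given $\mathcal L$, the variables in parentheses are independent and identically distributed, with mean zero and variance $\sigma_*^2$. Since $\max w_i^2/\sum w_i^2\to0$ in probability, Lindeberg's theorem gives the stated limit.

**Comparison of the constants.** The number $v_d^{-1}$ is the mean squared error of the best linear predictor of $\eta_{11}$ from $\eta_{12},\dots,\eta_{1J}$. This proves (2). Equality holds exactly when

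$$E(\alpha_1\mid\eta_{12},\dots,\eta_{1J})=b\sum_{j\ge2}\eta_{1j},\qquad b=\frac{\sigma_\alpha^2}{(J-1)\sigma_\alpha^2+\sigma_\varepsilon^2}.$$

This is true for normal components.

Conversely, suppose it is true and $J\ge3$. Let $\ell_\alpha$ and $\ell_\varepsilon$ be the logarithmic derivatives of the two characteristic functions near zero. Multiply by $\exp\{\mathrm i(s\eta_{12}+t\eta_{13})\}$ and take expectations to obtain

$$\{1-(J-1)b\}\ell_\alpha(s+t)=b\{\ell_\varepsilon(s)+\ell_\varepsilon(t)\}.$$

Both coefficients are positive and $\ell_\varepsilon(0)=0$. Hence both functions are continuous and additive near zero, and so are linear there. Each characteristic function thus agrees with a normal one near zero. Since normal laws are determined by their moments, both components are normal. $\square$

### A.3. Proof of Theorem 3

(a) Take a smooth $\varphi$ with $\varphi(x_0)=1$, supported in a small neighbourhood of $x_0$ inside $W$. The event that no covariate lies in this neighbourhood belongs to $\mathcal L$. On it, the data have the same conditional law under $m$ and under $m+t\varphi$. Hence, almost surely on this event and for all integers $t$,

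$$E_m[\{\delta-m(x_0)-t\}^2\mid\mathcal L]\le E_m[\{T-m(x_0)-t\}^2\mid\mathcal L].$$

The difference between the two sides is affine in $t$, so its slope is zero and the conditional means agree. Now let the neighbourhood shrink to $x_0$.

(b) We use the classical diffuse prior argument for location parameters. Let $\varphi$ be smooth, positive in the interior of $W$, and zero elsewhere. Take

$$m(x)=m_0(x)+t\varphi(x)\sum_{s=0}^{nJ-1}\xi_sx^s,$$

with independent standard normal $\xi_s$ and integer $t>0$.

Condition on $\mathcal L$, and use subscripts $W$ and $O$ for observations inside and outside the window. The covariates in $W$ are almost surely distinct and interior. So the vector $\mu_W$ of their regression values is normal with covariance $t^2\Omega$, where $\Omega$ is nonsingular.

Put $H=\sum w_{ij}\eta_{ij}$. By (a) and Fubini's theorem,

$$Q\ge E\{H-(T-\delta)\}^2,$$

where the expectation includes the prior. Let $[\,\cdot\,]_b$ denote truncation to $[-b,b]$. Truncation is a contraction, so

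$$Q\ge E([H]_b-[T-\delta]_b)^2 .$$

Apart from independent randomization, $T-\delta$ is a function of $(\mu_W+\eta_W,X_O,\eta_O)$. As $t\to\infty$, the total variation distance between the laws of $(\mu_W+\eta_W,X_O,\eta)$ and $(\mu_W,X_O,\eta)$ tends to zero. Under the second law, the first two entries are independent of $\eta$. The integrand is bounded, so

$$Q\ge E\operatorname{var}([H]_b\mid\eta_O).$$

Let $b\to\infty$. By independence of the clusters,

$$Q\ge E\operatorname{var}(H\mid\eta_O)\ge\sigma_*^2\sum_{\mathcal S}w_i^2.\qquad\square$$

### A.4. Proof of Theorem 4

**Part (a).** After rescaling, C-3 holds throughout $\mathcal A$ with $B=1$ and a common $a$. Let $\rho_\theta$ be the product of the first two factors in (6), scaled to lie in $[\rho_1,1]$ for some $\rho_1>0$ common to all $\theta\in\Theta$.

Consider the event that some single cluster has nonzero weight and at least $2r+5$ clusters are remote. It has positive probability when $n\ge2r+7$, because two single clusters can determine the local linear fit. Off this event use $T$. On it, we correct only the first single cluster $i$ with $w_i\ne0$.

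Compute $U$ from this cluster and five remote clusters, with $\tilde m=0$. For $s\in\Theta$, apply rule (3) with $\rho_s$ and $\rho_1$ in place of $\rho$ and $\rho_0$. Let $U^{(s)}=U$ if all five clusters are accepted, and $U^{(s)}=0$ otherwise. Given $\mathcal L$, Lemma 1 and the bounds on the acceptance probabilities yield

$$E_\theta U^{(\theta)}=0,\qquad E_\theta(\alpha_iU^{(\theta)})>0,\qquad E_\theta(U^{(s)})^2\le\rho_1^{-10}E_\theta(\alpha_iU^{(\theta)}). \tag{14}$$

To each $t\in\Theta$ assign a further pair of remote clusters, with covariate vectors $x$ and $x'$. Put

$$d=(x_1-x_1')\sum_{j\ge2}(x_j-x_j'),\qquad H_t=\frac{d\,e^{-td/2}}{\rho(x)\rho(x')}.$$

Interchanging $x_1$ and $x_1'$ changes the sign of $d$. It leaves unchanged the joint density of the pair multiplied by $e^{-\theta d/2}/\{\rho(x)\rho(x')\}$. Therefore

$$E_\theta H_t=E_\theta\Big[\frac{e^{-\theta d/2}\,d\,\sinh\{(\theta-t)d/2\}}{\rho(x)\rho(x')}\Big].$$

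Put $\Pi_s=\prod_{t\ne s}(s-t)H_t$ and $v=E_\theta d^2>0$. The $H_t$ are independent, $d$ is bounded, and $\Theta$ is finite. Hence

$$E_\theta\Pi_s=0\ \ (s\ne\theta),\qquad E_\theta\Pi_\theta\ge c_1v^{r-1},\qquad E_\theta\Pi_s^2\le c_2v^{r-1}\ \ (s\in\Theta),$$

with positive constants depending only on $\Theta$, $\rho_0$ and $J$.

Let $C=\epsilon\sum_s\Pi_sU^{(s)}$. The $\Pi_s$ are independent of cluster $i$ and of the $U^{(s)}$. By (14), $E_\theta C=0$ and

$$\mathcal D(C)\ge(2\epsilon c_1-\epsilon^2r^2c_2\rho_1^{-10})\,v^{r-1}E_\theta(\alpha_iU^{(\theta)}).$$

One sufficiently small $\epsilon>0$ makes this positive throughout the family. As in (9), the estimator $T-w_iC$ has the required properties.

**Part (b): preliminary reductions.** Put $N=nJ$, and regard $X$, $Y$, $w$, $\varepsilon$ and $\eta$ as $N$-vectors. Let $\delta$ be no worse than $T$ throughout the family.

Its average over the randomization and over relabellings of the clusters is also no worse than $T$. Suppose that this average equals $T$. On each symmetric event $\mathcal B=\{\sum|w_{ij}|\le b\}$, the risk of $\delta$ then exceeds that of $T$ by $E\{(\delta-T)^21_{\mathcal B}\}$, so $\delta=T$ almost surely. We may therefore assume that $\delta$ is nonrandomized and symmetric in the clusters.

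Fix $b$, put $\Gamma(X,Y)=(\delta-T)1_{\mathcal B}$, and replace $w$ by $w1_{\mathcal B}$. The data have a density under every member of the family. It is thus enough to prove that $\Gamma=0$ Lebesgue almost everywhere. By Theorem 3(a), for every smooth $m$,

$$E_m(\Gamma\mid\mathcal L)=0,\qquad E_m(\Gamma+w^t\eta)^2\le E(w^t\eta)^2\le c, \tag{15}$$

with $c$ uniform over $\mathcal A$.

Fix one design in the family and any probability law $\nu$ on the line. Divide $[0,1]$ into $s$ equal cells. For each cell take a smooth function with values in $[0,1]$, supported in the cell and equal to one on all but a fraction $1/s$ of it. Let $m$ be the sum of these functions with independent coefficients of law $\nu$.

Let $\mathcal B_s$ be the event that the covariates lie in different cells, at points where the cell functions equal one. Then $P(\mathcal B_s)\to1$. Given $X\in\mathcal B_s$, the vector $m(X)$ has law $\nu^N$.

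Average (15) over $m$, restrict its left side to $\mathcal B_s$, and use Fatou's lemma. For $\mu\sim\nu^N$ independent of $(X,\eta)$, we find

$$E\{\Gamma(X,\mu+\eta)+w^t\eta\}^2\le E(w^t\eta)^2. \tag{16}$$

Given $u\in\mathbb R^N$, take $\nu$ to be the empirical law of its coordinates. Then $P(\mu=u)\ge N^{-N}$, so

$$\sup_uE\,\Gamma(X,u+\eta)^2\le c, \tag{17}$$

again uniformly over $\mathcal A$.

**The case $\inf_{\mathcal A}E|\alpha|=0$.** Take a sequence in $\mathcal A$ along which $E|\alpha|\to0$. Since $\varepsilon$ has a density, the law of $\eta$ tends to that of $\varepsilon$ in total variation. Expectations of nonnegative functions are lower semicontinuous under this convergence. So (17) also holds with $\varepsilon$ in place of $\eta$.

Now let each random coefficient of $m$ be a standard normal variable plus an independent copy of $\varepsilon_{11}$. Write $m=m_1+m_2$ and $\mu=\xi+\varepsilon'$ accordingly. For fixed coefficients, $w^tm_2(X)$ is $\mathcal L$-measurable, so (15) gives $E\{\Gamma w^tm_2(X)\}=0$. By Cauchy–Schwarz, the complement of $\mathcal B_s$ contributes $O\{P(\mathcal B_s^c)^{1/2}\}$ to this expectation. Letting $s\to\infty$, we obtain

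$$E\{\Gamma(X,\mu+\eta)\,w^t\varepsilon'\}=0 .$$

Interchanging $\varepsilon$ and $\varepsilon'$ leaves $\mu+\eta$ unchanged. The same identity therefore holds with $w^t\varepsilon$ in place of $w^t\varepsilon'$. Expanding (16) gives

$$E\,\Gamma(X,\mu+\eta)^2\le-2E\Big\{\Gamma(X,\mu+\eta)\sum w_{ij}\alpha_i\Big\}\le cE|\alpha| .$$

For the last step, condition on $\mu$ and the intercepts, and use (17) for $\varepsilon$.

Passing to the limit along the sequence shows that $E\,\Gamma(X,\mu+\varepsilon)^2=0$. The density of $(X,\mu+\varepsilon)$ is positive on $[0,1]^N\times\mathbb R^N$, so $\Gamma=0$ almost everywhere.

**The case of infinite $\Theta$.** Fix a law in $\mathcal A$, let $p$ be the density of $\eta$, and put

$$\bar\Gamma(x,u)=\int\Gamma(x,u+y)p(y)\,dy .$$

For a fixed smooth $m$, define

$$F(x)=\bar\Gamma\{x,m(x)\}\prod_i\rho(x_i),\qquad\Phi(x)=\sum_i\sum_{j<j'}x_{ij}x_{ij'} .$$

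Then $F$ is integrable and symmetric in the clusters. By (15),

$$\int F(x)e^{\theta\Phi(x)}\prod_{ij}g_j(x_{ij})\,dx=0$$

for all $\theta\in\Theta$ and all smooth positive $g_j$.

We polarize this identity, following the method of Halmos (1946). Substitute $g_j=\sum_it_{ij}g_{ij}$, with $t_{ij}>0$ and smooth positive $g_{ij}$, and extract the coefficient of $\prod t_{ij}$. Products of such functions determine finite signed measures on the cube. Hence, for almost all $x$,

$$\sum_\tau F(x^\tau)e^{\theta\Phi(x^\tau)}=0. \tag{18}$$

Here $\tau$ runs over the $(n!)^J$ ways of permuting each column of the array $x$ separately. The null set can be chosen in common for a countably infinite subset of $\Theta$.

A nonzero finite sum of real exponentials has only finitely many real zeros. So the total coefficient of each distinct exponent in (18) vanishes. The monomials of $\Phi(x^\tau)$ identify which entries share a cluster. Thus, for almost all $x$, $\Phi(x^\tau)=\Phi(x)$ only when $\tau$ relabels whole clusters. It follows that $n!F(x)=0$.

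We have shown that $\bar\Gamma\{x,m(x)\}=0$ almost everywhere, for each smooth $m$. Take $m$ to be a polynomial of degree $N-1$ with independent normal coefficients. When the coordinates of $x$ are distinct, $m(x)$ has a positive density on $\mathbb R^N$. By Fubini's theorem, $\bar\Gamma(x,u)=0$ for almost all $(x,u)$.

Put $A(u)=E\{\Gamma(X,u+\eta)w^t\eta\}$. By (17), this expectation converges absolutely, uniformly in $u$. Hence $A$ is bounded, and for every $u$,

$$\int A(u+y)p(y)\,dy=E\{\bar\Gamma(X,u+\eta)w^t\eta\}=0. \tag{19}$$

We use Wiener's division lemma (see Rudin (1962, Chapter 7)). It states that if $f,p\in L^1(\mathbb R^N)$, and the Fourier transform of $f$ has compact support on which that of $p$ does not vanish, then $f=f_1*p$ for some $f_1\in L^1(\mathbb R^N)$.

Let $\nu$ have the Fejér density, proportional to $(1-\cos\epsilon x)/x^2$, whose Fourier transform is supported in $[-\epsilon,\epsilon]$. For small $\epsilon$, the lemma applies to the density $f$ of $\nu^N$. By (19),

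$$EA(\mu)=\int f_1(u)\int A(u+y)p(y)\,dy\,du=0 .$$

Inequality (16) now gives $E\,\Gamma(X,\mu+\eta)^2=0$. The density of $(X,\mu+\eta)$ is positive, so $\Gamma=0$ almost everywhere. $\square$

## References

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* **18**, 471–493.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. Roy. Statist. Soc. Ser. B* **80**, 551–577.

Chen, K., Fan, J. and Jin, Z. (2008). Design-adaptive minimax local linear regression for longitudinal/clustered data. *Statist. Sinica* **18**, 515–534.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* **7**, 935–952.

Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* **17**, 34–43.

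James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1**, 361–379.

Lin, X. and Carroll, R. J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *J. Amer. Statist. Assoc.* **95**, 520–534.

Lin, X., Wang, N., Welsh, A. H. and Carroll, R. J. (2004). Equivalent kernels of smoothing splines in nonparametric regression for clustered/longitudinal data. *Biometrika* **91**, 177–193.

Linton, O. B., Mammen, E., Lin, X. and Carroll, R. J. (2004). Correlation and marginal longitudinal kernel nonparametric regression. In *Proceedings of the Second Seattle Symposium in Biostatistics*, 23–33. Springer, New York.

Linton, O. and Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory* **23**, 371–413.

Martins-Filho, C. and Yao, F. (2009). Nonparametric regression estimation with general parametric error covariance. *J. Multivariate Anal.* **100**, 309–333.

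Ruckstuhl, A. F., Welsh, A. H. and Carroll, R. J. (2000). Nonparametric function estimation of the relationship between two repeatedly measured variables. *Statist. Sinica* **10**, 51–71.

Rudin, W. (1962). *Fourier Analysis on Groups*. Interscience, New York.

Seifert, B. and Gasser, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. *J. Amer. Statist. Assoc.* **91**, 267–275.

Su, L. and Ullah, A. (2006). More efficient estimation in nonparametric regression with nonparametric autocorrelated errors. *Econometric Theory* **22**, 98–126.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* **90**, 43–52.
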